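# A SHORT PROOF OF CONSISTENT CHANGE ESTIMATION UNDER SEPARATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the consistency theorem of He, Tong and Swami. It asserts that, in a class of finite VC-dimension, a unique set of largest change is recovered exactly with probability tending to one. The assertion is false as printed, and we give a counterexample. Under a mild measurability assumption, we show that its conclusion holds for every tie-breaking rule if and only if the largest change is separated from all others by a positive gap. The consistency proof is short and self-contained. It replaces symmetrization by the expansion of a single product.

*Index Terms* - Change estimation, Exact recovery, VC-dimension, Uniform convergence.

## 1. INTRODUCTION

Suppose that a fusion center twice collects the locations of the alarmed sensors in a field. It must then select, from a given class of regions, the one whose probability has changed most. He, Tong and Swami [1] select the region whose empirical probability has changed most, in either an absolute or a relative metric. Their Theorem 1 states that this choice is exactly right with probability tending to one, provided that the class has finite VC-dimension and the best region is unique.

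Our aim is a simpler proof. We cannot prove the theorem at its printed strength, because it already fails for stripes and uniform distributions. We prove it instead in every case in which it holds regardless of how ties are broken, subject to the measurability assumption of Section 2.

### 1.1. Related Work

The proof in [1] is deferred to the report [2]. As we recall it, the journal paper [3] states consistency under a separation hypothesis. We could not consult the text of [2] or [3], and we claim no novelty for that hypothesis. The passage from uniform convergence to consistency of a maximizer is standard [4, Theorem 5.7]. In classification, Hanneke and Xu [5] use a similar gap condition to characterize exponential learning rates.

The real work is the uniform convergence theorem of Vapnik and Chervonenkis [6]. The simplest complete proofs known to us are that of Devroye and Lugosi [7] and, for relative deviations, that of Portier [8]. They introduce a second sample through Jensen's inequality, insert random signs, condition on both samples, and sum a sub-Gaussian bound over the patterns that the class cuts out. Sauer's lemma then counts the patterns. Catoni [9] avoids symmetrization by a PAC-Bayesian argument with a shadow sample. The brief derivation in [10] assumes that the deviation of a set is determined by its pattern on the sample. This is not so, since the pattern does not determine the set's probability.

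We keep Sauer's lemma [11] and include its short proof in the form due to Pajor [12]. The product that we expand is the capital process used in testing by betting [13]. The idea of measuring the tuples on which a prescribed pattern can be realized comes from Talagrand's work on stable classes [14], and the resulting sum resembles Shtarkov's [15]. Our contribution is to join these ideas in inequality (4), which we have not seen elsewhere.

### 1.2. Summary of Results and Organization

Inequality (4) bounds the capital processes of all sets by one random variable, whose mean is the expected number of patterns. Markov's inequality then gives uniform convergence. No symmetrization, conditioning or concentration theorem is needed. The two metrics are treated together by continuity, which also removes the relative deviation bounds and the triangle inequality for the relative metric that appear in the analysis of [1].

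Section 2 gives the model and Section 3 the estimand. Section 4 contains the counterexample and the corrected statements. Section 5.1 is the entire consistency proof, and Section 5.2 proves the converse. Section 6 concludes.

## 2. PROBLEM STATEMENT

Let $P_1,P_2$ be probability measures on $(X,\mathcal F)$, and let $\mathcal A\subseteq\mathcal F$ be nonempty. We observe two independent samples, the $i$th consisting of $n$ i.i.d. points from $P_i$. The fraction of the $i$th sample that lies in $A$ is denoted by $S_i(A)$.

A family of sets *shatters* a finite set $U$ if its intersections with $U$ include every subset of $U$. The VC-dimension of $\mathcal A$ is the largest size of a set that it shatters.

Write $[n]=\{1,\dots,n\}$. The *pattern* of $A$ on $z\in X^n$ is $A|_z=\{j\in[n]:z_j\in A\}$. For $T\subseteq[n]$, put

$$E_T=\{z\in X^n:\ A|_z=T\text{ for some }A\in\mathcal A\}.$$

Measurability is left implicit in [1]. We use the following assumption.

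**(M)** *For all $n$ and $T\subseteq[n]$, the set $E_T$ is measurable in $X^n$.*

This holds for every countable class. It also holds for the classes of disks, rectangles and stripes in the plane, where $E_T$ is semialgebraic. Measurability for the completions of $P_1^n$ and $P_2^n$ would suffice: in the proof, replace $E_T$ by a measurable superset of equal probability. Upper bounds for events that may not be measurable refer to outer probability.

## 3. ESTIMATION FORMULATION

Throughout, $f$ is either of the two metrics on $[0,1]$ used in [1]:

$$f_d(x,y)=|x-y|,\qquad f_\phi(x,y)=\frac{|x-y|}{\sqrt{(x+y)/2}},\quad f_\phi(0,0)=0.$$

Both are continuous on $[0,1]^2$. For $f_\phi$ at the origin, this follows from $f_\phi(x,y)\le\sqrt{2(x+y)}$.

**Definition 1 (Change)** *The true and empirical changes of a set $A$ are*

$$F(A)=f(P_1(A),P_2(A)),\qquad \hat F(A)=f(S_1(A),S_2(A)).$$

*We write $F^*=\sup_{A\in\mathcal A}F(A)$.*

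**Definition 2 (Estimand)** *Let $A^*\in\mathcal A$ satisfy $F(A^*)=F^*$. We call $A^*$ unique if $F(A)<F^*$ for every other $A\in\mathcal A$. We call it separated if there is $\Delta>0$ such that $F(A)\le F^*-\Delta$ for every other $A\in\mathcal A$.*

The two notions coincide for finite classes.

## 4. CHANGE ESTIMATOR AND CONSISTENCY

**Definition 3 (Estimator [1])** *The estimator $\hat A$ is a maximizer of $\hat F$ over $\mathcal A$, selected by some tie-breaking rule.*

A maximizer exists because $\hat F$ takes finitely many values. Theorem 1 of [1] asserts that $\Pr\{\hat A=A^*\}\to1$ whenever $\mathcal A$ has finite VC-dimension and $A^*$ is unique. We first refute this.

**Proposition 1** *There are planar distributions $P_1,P_2$ and a class of VC-dimension one satisfying (M) such that, for both metrics, $A^*$ is unique and*

$$\Pr\{\hat A=A^*\}\le0.91$$

*for all $n\ge2$ and every tie-breaking rule.*

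*Proof:* Let $P_1$ be uniform on $[0,2]\times[0,1]$ and $P_2$ uniform on $[1,2]\times[0,1]$. Take the nested stripes $A_t=[0,t]\times[0,1]$, $0\le t\le2$.

For $t\le1$, the change $F(A_t)=f(t/2,0)$ is strictly increasing. For $t\ge1$, the change $F(A_t)=f(t/2,t-1)$ is strictly decreasing, since the difference of the arguments decreases to zero while their sum increases. So $A^*=A_1$ is unique.

The stripe $A_{1+1/n}\setminus A_1$ contains a point of the first sample and none of the second with probability

$$\Big(1-\big(1-\tfrac1{2n}\big)^n\Big)\big(1-\tfrac1n\big)^n\ \ge\ \frac{1-e^{-1/2}}4\ >\ 0.09.$$

On this event $S_1(A_{1+1/n})>S_1(A_1)$, and almost surely $S_2$ vanishes on both sets. Hence $\hat F(A_{1+1/n})>\hat F(A_1)$, and $A_1$ is not a maximizer. $\blacksquare$

The corrected theorem follows. Its first part needs neither uniqueness nor existence of $A^*$.

**Theorem 1** *Let $\mathcal A$ have VC-dimension $v<\infty$ and satisfy (M). For each $\Delta>0$ there is $\epsilon>0$, depending only on $\Delta$ and $f$, such that for all $n$ and every tie-breaking rule,*

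$$\Pr\{F(\hat A)\le F^*-\Delta\}\le4(n+1)^v e^{-n\epsilon^2/4}.\tag{1}$$

*In particular, if $A^*$ is separated, then*

$$\lim_{n\to\infty}\Pr\{\hat A=A^*\}=1.\tag{2}$$

**Theorem 2** *For any class $\mathcal A$, if $A^*$ is unique but not separated, then*

$$\limsup_{n\to\infty}\Pr\{A^*\text{ is the only maximizer of }\hat F\}\le\tfrac12.\tag{3}$$

Without separation, (2) therefore fails for any rule that gives $A^*$ the lowest priority. Thus, under the hypotheses of [1] and (M), conclusion (2) holds for every tie-breaking rule if and only if $A^*$ is separated. Theorem 2 makes no claim about a rule that happens to favor $A^*$, although Proposition 1 shows that even such a rule can fail.

## 5. PERFORMANCE ANALYSIS

### 5.1. Sufficiency of Separation

Theorem 1 rests on two lemmas. The first is classical [11, 12].

**Lemma 1** *A class of VC-dimension $v<\infty$ has at most $(n+1)^v$ patterns on any $z\in X^n$.*

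*Proof:* We show by induction on $|\mathcal V|$ that a nonempty family $\mathcal V$ of subsets of $[n]$ shatters at least $|\mathcal V|$ sets. A family with one member shatters $\emptyset$. Otherwise, pick $j$ lying in some members but not all, and split $\mathcal V$ into two parts accordingly. Neither part shatters a set containing $j$. If either part shatters $U$, so does $\mathcal V$. If both do, then $\mathcal V$ also shatters $U\cup\{j\}$. So the count for $\mathcal V$ is at least the sum of the counts for the parts, which completes the induction.

The family of patterns on $z$ shatters only sets of size at most $v$, and $[n]$ has at most $(n+1)^v$ such subsets. $\blacksquare$

**Lemma 2** *Let $\mathcal A$ have VC-dimension $v<\infty$ and satisfy (M). Let $S$ be the empirical measure of i.i.d. points $X_1,\dots,X_n$ from $P$. For $0<\epsilon\le1$,*

$$\Pr\{S(A)-P(A)\ge\epsilon\text{ for some }A\in\mathcal A\}\le(n+1)^v e^{-n\epsilon^2/4}.$$

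*Proof:* Put $\lambda=\epsilon/2$. Let $\delta_j$ be the unit mass at $X_j$, and let $\mu_j=(1-\lambda)\delta_j+\lambda P$. Then

$$1+\lambda\big(\delta_j(A)-P(A)\big)=\delta_j(A)+\mu_j(A^c).$$

For $T\subseteq[n]$, let $Q_T$ be the product measure on $X^n$ whose $j$th factor is $\delta_j$ if $j\in T$ and $\mu_j$ otherwise. Multiplying out, we get for every $A\in\mathcal A$

$$
\begin{aligned}
\prod_{j=1}^n\Big[1+\lambda\big(\delta_j(A)-P(A)\big)\Big]
&=\sum_T\ \prod_{j\in T}\delta_j(A)\prod_{j\notin T}\mu_j(A^c)\\
&=\sum_T Q_T\{z:A|_z=T\}\ \le\ \sum_T Q_T(E_T)=:Z.
\end{aligned}\tag{4}
$$

The factors of $Q_T$ are independent and each has mean $P$. So $\mathbb E[Q_T]$ agrees with $P^n$ on measurable rectangles, and hence on all measurable sets. Since $\sum_T I_{E_T}(z)$ is the number of patterns on $z$, Lemma 1 gives

$$\mathbb E[Z]=\sum_T P^n(E_T)\le(n+1)^v.$$

Now suppose that $S(A)-P(A)\ge\epsilon$ for some $A$. Applying $1+u\ge e^{u-u^2}$, valid for $|u|\le1/2$, to each factor in (4) yields

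$$Z\ge e^{n\lambda\epsilon-n\lambda^2}=e^{n\epsilon^2/4}.$$

Markov's inequality finishes the proof. $\blacksquare$

*Proof:* [Theorem 1] By uniform continuity, choose $\epsilon\in(0,1]$ so that moving each argument of $f$ by less than $\epsilon$ changes its value by at most $\Delta/3$. Apply Lemma 2 to each sample, both for $\mathcal A$ and for the class of complements, which has the same VC-dimension and also satisfies (M).

Outside an event of probability at most $4(n+1)^ve^{-n\epsilon^2/4}$, we obtain $|\hat F-F|\le\Delta/3$ throughout $\mathcal A$. Then, for every $A\in\mathcal A$,

$$F(\hat A)\ge\hat F(\hat A)-\tfrac\Delta3\ge\hat F(A)-\tfrac\Delta3\ge F(A)-\tfrac{2\Delta}3.$$

Thus $F(\hat A)>F^*-\Delta$, which proves (1). Taking $\Delta$ from Definition 2 gives (2). $\blacksquare$

### 5.2. Necessity of Separation

This subsection is not needed for consistency. We first compare two sets of equal change.

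**Lemma 3** *If $A,B$ are measurable sets with $F(A)=F(B)>0$, then $p_n=\Pr\{\hat F(A)>\hat F(B)\}$ either tends to $1/2$ or is zero for all $n$.*

*Proof:* Write $(x,y)=(P_1(A),P_2(A))$ and $(x',y')=(P_1(B),P_2(B))$. Both points are off the diagonal, and by symmetry we may assume $x>y$. Off the diagonal $f$ is smooth, with

$$\nabla f_d(s,t)=\operatorname{sgn}(s-t)\,(1,-1),\qquad
\nabla f_\phi(s,t)=\operatorname{sgn}(s-t)\,\frac{(s+3t,\,-3s-t)}{\sqrt{2(s+t)^3}}.\tag{5}$$

Let $(a_1,a_2)$ and $(b_1,b_2)$ be the gradients at $(x,y)$ and $(x',y')$. By Taylor's formula and the central limit theorem, $\sqrt n\,(\hat F(A)-\hat F(B))$ converges in law to a centered normal variable with variance

$$\sigma^2=\sum_{i=1}^2\operatorname{Var}_{P_i}(a_iI_A-b_iI_B).$$

If $\sigma>0$, then $p_n\to1/2$.

Suppose that $\sigma=0$. Put $C=B$ if $x'>y'$ and $C=B^c$ otherwise, so that $P_1(C)>P_2(C)$. By the signs in (5), the function

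$$h_i=|a_i|I_A-|b_i|I_C$$

is $P_i$-almost surely constant for $i=1,2$. Since $a_i,b_i\ne0$, it equals $|a_i|$ exactly on $A\setminus C$. Hence $P_i(A\setminus C)$ is $0$ or $1$. The value $1$ would force $P_1(C)=0$ if $i=1$, and $P_2(A)=1$ if $i=2$. These contradict $P_1(C)>P_2(C)$ and $x>y$, respectively. The same argument applies to $C\setminus A$, so $A=C$ up to null sets of both distributions.

If $C=B$ or $f=f_d$, it follows that $\hat F(A)=\hat F(B)$ almost surely, and $p_n=0$.

In the remaining case, $f=f_\phi$ and $(x',y')=(1-x,1-y)$. Then $F(A)=F(B)$ forces $x+y=1$, and (5) gives $|a_1|-|b_1|=\sqrt2\,(y-x)\ne0$. As $h_1$ is almost surely constant, $x$ is $0$ or $1$. Therefore $(x,y)=(1,0)$ and $(x',y')=(0,1)$. Both empirical changes equal $\sqrt2$ almost surely, and again $p_n=0$. $\blacksquare$

*Proof:* [Theorem 2] Choose $A_k\in\mathcal A\setminus\{A^*\}$ with $F(A_k)\to F^*$. Uniqueness implies $F^*>0$. After passing to a subsequence, the laws of $(I_{A^*},I_{A_k})$ under $P_1$ and $P_2$ converge to two distributions on $\{0,1\}^2$. In this limiting model, let $A$ and $B$ be the sets on which the first and the second coordinate, respectively, equal one. By continuity of $f$, both have change $F^*$. Let $p_n$ be the corresponding probability in Lemma 3.

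Fix $n$. For every $k$, the probability in (3) is at most $\Pr\{\hat F(A^*)>\hat F(A_k)\}$. This bound is a polynomial, not depending on $k$, in the eight masses of the two laws of $(I_{A^*},I_{A_k})$. It therefore tends to $p_n$ as $k\to\infty$. So the probability in (3) is at most $p_n$, and Lemma 3 completes the proof. $\blacksquare$

## 6. CONCLUSION

Uniqueness of the set of largest change does not guarantee its exact recovery. For classes of finite VC-dimension satisfying (M), separation is exactly what is needed when ties may be broken arbitrarily. The consistency proof uses only pattern counting, one product expansion, Markov's inequality and continuity.

Separation is restrictive: it fails whenever other regions approach $A^*$ under both distributions, as is typical of disks and stripes. For such classes the useful guarantee is (1), by which the selected region captures nearly the largest change.
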